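# DIMENSION-FREE RESTART BOUNDS FOR IDENTIFYING ALL SOLUTIONS TO A NONLINEAR SYSTEM WITH BOUNDED SMOOTHING BIAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many random restarts are needed to locate the zeros of a Lipschitz map $g:\mathbb R^q\to\mathbb R^q$ in a ball of radius $R$. We assume that $g$ expands distances by a factor of at least $t$ on some ball of radius $\lambda\le R/2$ centered there. We also assume that, at every point of $\mathbb R^q$, Gaussian input noise of any standard deviation $\sigma$ biases $g$ by at most $t\sigma\sqrt d$, where $d\ge1$. For a gradient, this holds whenever the Laplacian of the objective varies by at most $2t\sqrt d$. We construct a restart distribution, sampled with $O(q+\log(R/\lambda))$ evaluations, that lands within $\lambda$ of any given zero in the ball with probability at least $\exp\{-Cd\log^2(2dR/\lambda)\log(R/\lambda)\}$, whatever the dimension. When $R/\lambda\ge\max(d,C)$ and $q\ge d\log^2(R/\lambda)$, no algorithm improves the order $d\log^3(R/\lambda)$ of this exponent. For nondegenerate zeros and smooth sample paths obeying the same bias bound and further uniform bounds, a dimension-free multiple of $\log m$ restarts gives Hausdorff error $O(m^{-1/2})$, once the sample size $m$ passes a threshold logarithmic in $q$.

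## 1 INTRODUCTION

Our subject is the set $\pi^*$ of all solutions to $g(x)=0$ in a ball of $\mathbb R^q$. The map $g$ is a black box. Often it is an expectation $g(x)=\mathrm E[Y(x)]$, estimated by the average $G_m$ of $m$ independent sample paths. Equilibrium models lead to such problems. So does global stochastic optimization, where $g$ is the gradient of the objective.

The method of random restarts (MRR) runs a local root finder on $G_m$ from $r$ random initial points and collects the results. Pasupathy (2019) found that retaining the accuracy $m^{-1/2}$ takes roughly $\rho_*^{-1}\log\sqrt m$ restarts, where $\rho_*$ is the smallest probability with which a restart reaches a solution. He left open how the constants depend on the dimension, and he suggested tilting the restart distribution so as to increase $\rho_*$.

The multiplier $\rho_*^{-1}$ can dwarf the logarithm. If each attraction region contains a ball of radius $\lambda$, uniform restarts in a ball of radius $R$ guarantee only $\rho_*\ge(\lambda/R)^q$. Without further structure, every method has a cost exponential in $q$ (Nemirovski and Yudin 1983).

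Existing methods for finding all solutions do not remove this dependence. Multistart rules based on uniform sampling have asymptotic guarantees (Rinnooy Kan and Timmer 1987; Jaiswal and Larson 2021). Safey El Din et al. (2025) compute all local minimizers through a polynomial approximation in all $q$ variables. Scalable global methods exist when the objective varies only along a fixed subspace of small dimension (Wang et al. 2016; Cartis et al. 2024). Spectral sums of the Hessian can replace $q$ in convex problems and in the search for one stationary point (Yue et al. 2023). Su et al. (2026) obtain dimension-free rates when the Hessian is uniformly nondegenerate. We are thus led to two questions.

- When a system has many solutions and no distinguished subspace, what quantity can take the place of $q$?
- Which restart distribution is optimal in terms of that quantity?

We answer both using the *smoothing bias*

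$$\omega(g)=\sup_{x\in\mathbb R^q,\ \sigma>0}\frac{\|\mathrm E[g(x+\sigma Z)]-g(x)\|}{\sigma},\qquad Z\sim N(0,I_q).$$

For an $L$-Lipschitz map, $\omega(g)\le L\sqrt q$, an estimate familiar from derivative-free optimization (Nesterov and Spokoiny 2017). The true value can be far smaller. The bias vanishes on affine maps and does not increase under averaging. For a gradient, it is controlled by the trace of the Hessian alone.

### 1.1 Contributions

Call a zero $x^*$ *regular* if $\|g(x)-g(y)\|\ge t\|x-y\|$ whenever $x$ and $y$ are within $\lambda$ of $x^*$. Let $g$ be Lipschitz on $\mathbb R^q$ with $\omega(g)\le t\sqrt d$, where $d\ge1$. Let $R\ge2\lambda$, and put

$$\Lambda=\log(2dR/\lambda),\qquad \nu=d\Lambda^2\log(R/\lambda).$$

(i) A ball of radius $R$ contains at most $e^{C\nu}$ regular zeros. An explicit restart distribution comes within $\lambda$ of each with probability at least $e^{-C\nu}$ (Proposition 4). Neither bound involves $q$ or the Lipschitz constant.

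(ii) For $q\ge2$ and $R/\lambda\ge\max(d,C)$, the optimal exponent has order
$$\min\{q,\ d\log^2(R/\lambda)\}\,\log(R/\lambda).$$
The lower bound holds for gradient systems, for adaptive algorithms, and even for locating a single global minimizer (Proposition 5).

(iii) Suppose also that $\|g\|$ grows linearly with the distance from a finite zero set. For fixed $d$ and condition number, adaptive restarts then find all zeros to accuracy $\varepsilon$ at a cost polynomial in $q$, $\log(R/\varepsilon)$ and a given bound on their number (Proposition 6).

(iv) For nondegenerate zeros and sample paths satisfying uniform bounds on size, smoothness and bias, $e^{C\nu}\log(2m)$ restarts give expected Hausdorff error $O(m^{-1/2})$. This holds above a sample-size threshold logarithmic in $q$ (Proposition 7).

Several ingredients are classical. Decomposing a function by successive smoothings is the standard treatment of the Zygmund class (Stein 1970). The Gaussian change of measure comes from the proof of the dual Sudakov inequality (Ledoux and Talagrand 1991). Covering an invariant set one scale at a time goes back to Mallet-Paret (1976), and shrinking noise is used in graduated optimization (Hazan et al. 2016). To our knowledge, it was not known that the bias alone gives dimension-free control of the solution set.

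### 1.2 Organization

Section 2 describes the sampler and develops the properties of the smoothing bias. Section 3 proves the upper and lower bounds and derives the choice of parameters for MRR. Section 4 discusses limitations.

## 2 PRELIMINARIES

The following procedure generates one initial point for MRR. Its inputs are $g$, $R$, $\lambda$, $t$ and a positive integer $n$.

**Annealed Restart Sampler (ARS):**

1. Draw independent standard normal vectors $W_1,\dots,W_{9q}$. Let the matrix $J$ minimize $\sum_i\|g(RW_i)-g(0)-RJW_i\|^2$.
2. Let $J^\dagger$ be the pseudoinverse of $J$, formed after discarding all singular values at most $t/4$. Define $T(y)=y-J^\dagger g(y)$.
3. Put $\ell=\lceil\log_2(R/\lambda)\rceil$, $R_j=2^{-j}R$ and $\sigma_j=R_j/(8\sqrt n)$. Starting from $U_0=0$, and using fresh standard normal vectors $Z_j$, compute
$$U_{j+1}=T(U_j+\sigma_jZ_j),\qquad j=0,\dots,\ell-1.$$
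4. Return $X_0=U_\ell$.

A draw uses $9q+1+\ell$ evaluations of $g$, one least-squares fit and one singular value decomposition.

### 2.1 Notation and Terminology

We write $V(x,\lambda)$ for the closed Euclidean ball and $\mathbb H$ for Hausdorff distance. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the square root of the sum of squares of all entries of an array. For a vector-valued map, $\nabla$ and $\nabla^2$ give the arrays of first and second derivatives. We set $|X|_2=(\mathrm E\|X\|^2)^{1/2}$, so that $|MZ|_2=\|M\|_F$ for a fixed matrix $M$. We also set $\operatorname{osc}h=\sup h-\inf h$.

Throughout, $d\ge1$, $R\ge2\lambda$ and $\bar\omega=t\sqrt d$. Hence $\Lambda,\nu\ge1$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

For a continuous map $h$ of polynomial growth, let $h_\sigma(x)=\mathrm E[h(x+\sigma Z)]$. Then $(h_s)_\sigma=h_{\sqrt{s^2+\sigma^2}}$. The first and second partial derivatives of $h_\sigma$ are $\sigma^{-1}\mathrm E[h(x+\sigma Z)Z_i]$ and $\sigma^{-2}\mathrm E[h(x+\sigma Z)(Z_iZ_j-\delta_{ij})]$, where the subscripts denote coordinates. Bessel's inequality therefore gives, for any constant $a$,

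$$\|\nabla h_\sigma(x)\|_F\le\frac{|h(x+\sigma Z)-a|_2}{\sigma},\qquad \|\nabla^2h_\sigma(x)\|_F\le\frac{\sqrt2\,|h(x+\sigma Z)-a|_2}{\sigma^2}.\tag{1}$$

We use three published facts.

- **(F1)** For smooth $F$ with $F(Z)$ square integrable, $|F(Z)-\mathrm EF(Z)|_2^2\le\mathrm E\|\nabla F(Z)\|_F^2$. This is the Gaussian Poincaré inequality (Boucheron et al. 2013).
- **(F2)** For $N\ge q$ and $u>0$, the smallest singular value of a $q\times N$ standard Gaussian matrix is below $\sqrt N-\sqrt q-u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek 2001).
- **(F3)** Let $S$ be the average of $m$ independent centered terms of norm at most $b$. For Euclidean vectors, $\Pr\{\|S\|\ge u\}\le2e^{-mu^2/(2b^2)}$ (Pinelis 1994). For $q\times q$ matrices, $\Pr\{\|S\|\ge u\}\le2qe^{-mu^2/(8b^2)}$ (Tropp 2012).

### 2.2 Smoothing Bias

The definition of $\omega(g)$ constrains only a mean. Our first result shows that it also controls the mean square departure of $g$ from an affine map, with constants free of $q$.

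**Proposition 1** Consider the following condition.

- $A_1$. The map $g$ is Lipschitz on $\mathbb R^q$, and $\omega(g)\le\bar\omega$.

If $A_1$ holds, the following are true for all $x\in\mathbb R^q$ and $\sigma>0$.

(i) $\|\nabla^2g_\sigma(x)\|_F\le5\bar\omega/\sigma$.

(ii) If $\sigma\le R$, then $\|\nabla g_\sigma(x)-\nabla g_R(0)\|_F\le\bar\omega\,(1+3\log(R/\sigma)+5\|x\|/R)$.

(iii) $|g(x+\sigma Z)-g(x)-\sigma\nabla g_\sigma(x)Z|_2\le9\bar\omega\sigma$.

*Proof.* Let $\sigma<\tau\le\sqrt2\sigma$ and $s=\sqrt{\tau^2-\sigma^2}\le\sigma$. Then $g_\sigma-g_\tau=(g-g_s)_\sigma$, and $\|g-g_s\|\le\bar\omega\sigma$ everywhere. By (1),

$$\|\nabla g_\sigma-\nabla g_\tau\|_F\le\bar\omega,\qquad\|\nabla^2g_\sigma-\nabla^2g_\tau\|_F\le\sqrt2\,\bar\omega/\sigma.\tag{2}$$

Since $g$ is Lipschitz, (1) with $a=g(x)$ shows that $\nabla^2g_\sigma(x)\to0$ as $\sigma\to\infty$. Sum the second inequality in (2) over the scales $2^{j/2}\sigma$, $j\ge0$. Since $\sqrt2/(1-2^{-1/2})<5$, this gives (i).

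For (ii), we can pass from $\sigma$ to $R$ in at most $1+3\log(R/\sigma)$ steps, each of ratio at most $\sqrt2$. Apply the first inequality in (2) at each step. Then use (i) to get $\|\nabla g_R(x)-\nabla g_R(0)\|_F\le5\bar\omega\|x\|/R$.

For (iii), let $F(z)=g_\sigma(x+\sigma z)$ and $\tau=\sqrt2\sigma$. We have $\mathrm EF(Z)=g_\tau(x)$, $\mathrm E\nabla F(Z)=\sigma\nabla g_\tau(x)$ and $\|\nabla^2F\|_F\le5\bar\omega\sigma$. Applying (F1) first to $F(z)-\sigma\nabla g_\tau(x)z$ and then to $\nabla F$ yields

$$|g_\sigma(x+\sigma Z)-g_\tau(x)-\sigma\nabla g_\tau(x)Z|_2\le5\bar\omega\sigma.$$

Replace the three terms by $g(x+\sigma Z)$, $g(x)$ and $\sigma\nabla g_\sigma(x)Z$. By $A_1$ and (2), the replacements cost at most $\bar\omega\sigma$, $\sqrt2\bar\omega\sigma$ and $\bar\omega\sigma$. The total is less than $9\bar\omega\sigma$. □

We next give ways to verify $A_1$.

**Proposition 2** The following are true.

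(i) The functional $\omega$ is a seminorm on Lipschitz maps and vanishes on affine maps. If a random map $Y$ has $\mathrm E\|Y(0)\|<\infty$, and is $L$-Lipschitz with $\omega(Y)\le\bar\omega$ almost surely, then $\omega(\mathrm EY)\le\bar\omega$.

(ii) If $g(x)=h(Px)$, where $h$ is $L$-Lipschitz and $P$ is an orthogonal projection of rank $p$, then $\omega(g)\le L\sqrt p$.

(iii) If $f\in C^2(\mathbb R^q)$ has $\|\nabla^2f\|\le L$ and $\operatorname{osc}\Delta f\le\Theta$, then $\omega(\nabla f)\le\min\{\Theta/2,\sqrt{2L\Theta}\}$.

*Proof.* Assertion (i) follows from linearity of $g\mapsto g_\sigma-g$ and Jensen's inequality. Assertion (ii) follows from $|PZ|_2=\sqrt p$.

For (iii), Gaussian integration by parts gives

$$h:=f_\sigma-f=\int_0^\sigma s\,(\Delta f)_s\,ds.$$

Apply (1) with $a$ the midpoint of the range of $\Delta f$. This gives $s\|\nabla(\Delta f)_s\|\le\Theta/2$, and so $\|\nabla h\|\le\Theta\sigma/2$.

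Also, $\operatorname{osc}h\le\Theta\sigma^2/2$, and $\nabla h$ is $2L$-Lipschitz. A gradient step of size $1/(2L)$ decreases $h$ by at least $\|\nabla h\|^2/(4L)$. Hence $\|\nabla h\|^2\le2L\Theta\sigma^2$. □

For example, consider the logit potential

$$f(x)=\tfrac12x^\top Qx-\log\sum_jw_je^{a_j^\top x},\qquad w_j>0.$$

The Hessian of the logarithmic term is the covariance matrix of a distribution on the vectors $a_j$. Its trace therefore lies between $0$ and $\max_j\|a_j\|^2$. Thus $\omega(\nabla f)\le\frac12\max_j\|a_j\|^2$ for every $Q$, every dimension and every number of alternatives, even if the $a_j$ span $\mathbb R^q$.

## 3 RESTART BOUNDS AND PARAMETER CHOICE

The noise $\sigma_jZ_j$ in ARS has length about $R_j\sqrt{q/n}/8$, which may greatly exceed $R_j$. We will show that $T$ removes nearly all of it. Meanwhile, moving the center of the noise to a zero at distance $R_j$ costs only a factor $e^{-O(n)}$ in probability.

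Let $n\ge10^6d\Lambda^2$ and $\Gamma=163+3\log(8R\sqrt n/\lambda)$. Then

$$4\bar\omega(\Gamma+14)\le t\sqrt n.\tag{3}$$

Indeed, $\sqrt n/(\Gamma+14)$ increases with $n$, and at $\sqrt n=1000\sqrt d\,\Lambda$ we have $\Gamma+14\le202+6\Lambda\le208\Lambda$.

Let $\mathcal F$ be the event $\|J-\nabla g_R(0)\|_F\le162\bar\omega$. On $\mathcal F$, Proposition 1(ii) gives

$$\|\nabla g_\sigma(x)-J\|_F\le\bar\omega\,(\Gamma+5\|x\|/R)\qquad\text{for all }x\text{ and all }\sigma\in[\lambda/(8\sqrt n),R].\tag{4}$$

Call $J$ *adequate* if it has fewer than $n$ singular values at most $t/4$.

**Proposition 3** Let $A_1$ hold, and let $n\ge10^6d\Lambda^2$.

(i) $\Pr\{\mathcal F\}\ge1/2$.

(ii) If $\mathcal F$ occurs and $J$ is adequate, every zero $x^*\in V(0,R)$ satisfies
$$\Pr\{\|X_0-x^*\|\le\lambda\mid J\}\ge e^{-65n\ell}.$$

*Proof.* Let $\mathbf W$ have columns $W_i$, and let $\mathbf D$ have columns $(g(RW_i)-g(0))/R-\nabla g_R(0)W_i$. The least-squares formula gives

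$$J-\nabla g_R(0)=\mathbf D\mathbf W^\top(\mathbf W\mathbf W^\top)^{-1}.$$

By Proposition 1(iii), $\mathrm E\|\mathbf D\|_F^2\le729q\bar\omega^2$. Hence $\|\mathbf D\|_F\le81\bar\omega\sqrt q$ with probability at least $8/9$. By (F2), the smallest singular value of $\mathbf W$ is at least $\sqrt q/2$ with probability at least $1-e^{-9/8}$. Together these events imply $\mathcal F$, and $1-1/9-e^{-9/8}>1/2$. This proves (i).

For (ii), condition on $J$ and fix $j<\ell$. The matrix $P=I-J^\dagger J$ is an orthogonal projection of rank less than $n$, and $\|J^\dagger\|\le4/t$. With $\sigma=\sigma_j$,

$$T(x^*+\sigma Z)-x^*=\sigma PZ-J^\dagger\big(g(x^*+\sigma Z)-\sigma JZ\big).$$

Since $R_j>\lambda$, inequality (4) applies at this scale. Combining it with Proposition 1(iii) and (3), we obtain

$$|T(x^*+\sigma Z)-x^*|_2\le\sigma\sqrt n+\frac4t\,\sigma\bar\omega(\Gamma+14)\le2\sigma\sqrt n=\frac{R_j}4.$$

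The set $E=\{y:\|T(y)-x^*\|\le R_{j+1}\}$ therefore has $\Pr\{x^*+\sigma Z\in E\}\ge3/4$.

Now let $\|u-x^*\|\le R_j$. Under $N(u,\sigma^2I)$, the likelihood ratio of $N(x^*,\sigma^2I)$ has second moment $e^{\|u-x^*\|^2/\sigma^2}\le e^{64n}$. The Cauchy–Schwarz inequality gives

$$\Pr\{u+\sigma Z\in E\}\ge(3/4)^2e^{-64n}\ge e^{-65n}.$$

Thus, given the past and $\|U_j-x^*\|\le R_j$, the event $\|U_{j+1}-x^*\|\le R_{j+1}$ has probability at least $e^{-65n}$. Since $\|U_0-x^*\|\le R_0$ and $R_\ell\le\lambda$, assertion (ii) follows. □

It remains to show that $J$ is adequate. The matrix $J$ describes $g$ at scale $R$, whereas regularity concerns scale $\lambda$. Inequality (4) connects the two scales and gives our main result.

**Proposition 4** Let $A_1$ hold, and assume the following.

- $A_2$. There is $\bar x\in V(0,R)$ such that $\|g(x)-g(y)\|\ge t\|x-y\|$ for all $x,y\in V(\bar x,\lambda)$.

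Run ARS with $n=\lceil10^6d\Lambda^2\rceil$. Then the following are true.

(i) Every zero $x^*\in V(0,R)$, regular or not, satisfies $\Pr\{\|X_0-x^*\|\le\lambda\}\ge e^{-C\nu}$.

(ii) There are at most $e^{C\nu}$ regular zeros in $V(0,R)$. For $0<\delta<1$, with probability at least $1-\delta$, a set of $\lceil e^{C\nu}\log(2/\delta)\rceil$ independent draws contains a point within $\lambda$ of each of them.

*Proof.* We show that $J$ is adequate on $\mathcal F$. Otherwise there is an orthogonal projection $P$ of rank $n$ such that $\|Jv\|\le t\|v\|/4$ on its range. Condition on $J$, and put

$$s=\frac{\lambda}{2\sqrt n},\qquad H=sPZ,\qquad\psi(v)=g_s(\bar x+v)-g_s(\bar x-v)-2Jv.$$

The map $\psi$ is odd, so $\mathrm E\psi(H)=0$. By (4), $\|\nabla\psi(v)\|_F\le2\bar\omega(\Gamma+5+5\|v\|/R)$. Since $|H|_2=\lambda/2\le R/4$, fact (F1) gives

$$|\psi(H)|_2\le2s\bar\omega(\Gamma+7).\tag{5}$$

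On the event $\|H\|\le\lambda$, conditions $A_1$ and $A_2$ give

$$\|\psi(H)\|\ge2t\|H\|-2\bar\omega s-\tfrac12t\|H\|.\tag{6}$$

Moreover, $\mathrm E\|H\|^4=s^4n(n+2)\le3\lambda^4/16$. Therefore

$$\mathrm E\big[\|H\|^2\,\mathbf 1\{\|H\|\le\lambda\}\big]\ge\mathrm E\|H\|^2-\lambda^{-2}\,\mathrm E\|H\|^4\ge\frac{\lambda^2}{16}=\frac{s^2n}4.$$

Combining this with (5), (6) and (3) yields

$$\tfrac34ts\sqrt n\le2s\bar\omega(\Gamma+8)\le\tfrac12ts\sqrt n,$$

a contradiction. Proposition 3 now bounds the probability in (i) below by $\frac12e^{-65n\ell}$. Since $\ell\le3\log(R/\lambda)$, assertion (i) follows.

Distinct regular zeros are more than $\lambda$ apart, so the balls of radius $\lambda/2$ around them are disjoint. Apply (i) with $\lambda/2$ in place of $\lambda$, which changes $\nu$ by a bounded factor. Each of these balls has probability at least $e^{-C\nu}$, so their number $k$ is at most $e^{C\nu}$. Finally, $r$ draws miss some regular zero with probability at most $k\exp(-re^{-C\nu})$. Enlarging the constant proves (ii). □

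Condition $A_2$ holds as soon as the ball contains one regular zero. Some such condition is needed, as $g\equiv0$ shows. If each zero's attraction region contains the $\lambda$-ball around it, assertion (i) says that $\rho_*\ge e^{-C\nu}$. Knowledge of $d$ is unnecessary for this bound: choosing the input $n$ with probability $2^{-n}$ changes only $C$.

Two of the three logarithms come from the drift of the Jacobian across scales. Suppose in addition that $g$ is $C^1$ and $\|\nabla g(x)-\nabla g(y)\|_F\le\bar\omega$ for all $x,y$. The logit example has this property when $\bar\omega\ge2\max_j\|a_j\|^2$. Then (3) and (4) hold with $\Gamma=163$ and $n=\lceil708^2d\rceil$, and the same proofs give the probability $(\lambda/R)^{Cd}$.

In general, all three logarithms are necessary. Our construction is a high-dimensional relative of $(x_1^2-x_2^2)\log\|x\|$, the classical function with bounded Laplacian and unbounded Hessian. We combine it with the hiding argument of Nemirovski and Yudin (1983).

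**Proposition 5** There are absolute constants $c,C>0$ for which the following holds. Let $q\ge2$ and $R/\lambda\ge\max(d,C)$, and put

$$k^*=\exp\big(c\min\{q,\ d\log^2(R/\lambda)\}\log(R/\lambda)\big).$$

Let $\mathcal G$ be the class of smooth $f:\mathbb R^q\to\mathbb R$ with bounded Hessian and $\operatorname{osc}\Delta f\le2t\sqrt d$. Their gradients satisfy $A_1$ by Proposition 2(iii).

(i) Some $f\in\mathcal G$ has at least $k^*$ local minimizers in $V(0,R)$, each a regular zero of $\nabla f$.

(ii) Consider any randomized algorithm that queries $f$ and all its derivatives at no more than $N$ adaptively chosen points of $\mathbb R^q$, and then returns a point. There is $f\in\mathcal G$, whose unique global minimizer is a regular zero of $\nabla f$ in $V(0,R)$, such that the returned point is within $\lambda$ of that minimizer with probability at most $(N+1)/k^*$.

*Proof.* By the rescaling $f\mapsto t\lambda^2f(\cdot/\lambda)$, we may take $t=\lambda=1$. Put $K=\log R\ge1$. For an integer $1\le p\le q/2$, chosen below, write $x=(y,z,w)$ with $y,z\in\mathbb R^p$. Define

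$$a=\|y\|^2-\|z\|^2,\qquad b=\frac{\|y\|^2+\|z\|^2}{\sqrt p},\qquad\varrho=\sqrt{a^2+b^2}.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Set

$$F(a,b)=\frac a2\,\chi\!\left(\frac{\log(\varrho/2)}K\right).$$

This function equals $a/2$ for $\varrho\le2$ and is smooth. As a function of $(a,b)$, the cutoff has first derivatives bounded by $C/(K\varrho)$ and second derivatives bounded by $C/(K\varrho^2)$. Hence

$$|F_b|\le C/K,\qquad|F_{aa}|+|F_{ab}|+|F_{bb}|\le C/(K\varrho).$$

As functions of $(y,z)$, the quantities $a$ and $b$ satisfy

$$\Delta a=0,\qquad\Delta b=4\sqrt p,\qquad\|\nabla b\|^2\le\|\nabla a\|^2=4\sqrt p\,b\le4\sqrt p\,\varrho.$$

The chain rule therefore gives

$$|\Delta F|=\big|F_b\Delta b+F_{aa}\|\nabla a\|^2+2F_{ab}\langle\nabla a,\nabla b\rangle+F_{bb}\|\nabla b\|^2\big|\le C\sqrt p/K.$$

Let $\beta:\mathbb R^{2p}\to[0,1]$ be smooth, equal to $1$ on the unit ball, and zero outside the ball of radius $2^{1/4}$. On the latter ball, $\varrho\le2$. Choose $\eta>0$ so small that $\phi=F-\eta\beta$ satisfies $|\Delta\phi|\le C_1\sqrt p/K$, with $C_1\ge1$ absolute. The function $\phi$ vanishes for $\varrho\ge2R$, so it is supported in the ball of radius $R'=(2R\sqrt p)^{1/2}$.

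Now take

$$p=\min\{\lfloor q/2\rfloor,\ \lfloor dK^2/C_1^2\rfloor\}.$$

For $R$ above an absolute constant, $p\ge c\min(q,dK^2)$. Since $d\le R$, we also have $R/(2R')\ge R^{1/4}/(2\sqrt{2K})\ge R^{1/5}$ for such $R$.

Let $\mathcal S$ be a maximal subset of the radius-$R$ ball in $\mathbb R^p$ with pairwise distances greater than $2R'$. The balls of radius $2R'$ around its points cover that ball. Thus $|\mathcal S|\ge R^{p/5}\ge k^*$. For $S\subseteq\mathcal S$, define

$$f_S(y,z,w)=\|z\|^2+\tfrac12\|w\|^2+\sum_{v\in S}\phi(y-v,z).$$

The summands are supported in the disjoint closed cylinders $\{\|y-v\|\le R'\}$. Hence $\operatorname{osc}\Delta f_S\le2C_1\sqrt p/K\le2\sqrt d$, and $f_S\in\mathcal G$. Within distance $1$ of $x_v=(v,0,0)$, where $v\in S$,

$$f_S(x)=\tfrac12\|x-x_v\|^2-\eta.$$

So $x_v$ is a local minimizer and a regular zero of $\nabla f_S$. Taking $S=\mathcal S$ proves (i).

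For (ii), take $S=\{v\}$. Since $F\ge-\|z\|^2/2$, we have $f_S\ge0$ wherever $\beta(y-v,z)=0$. Elsewhere, $f_S(x)\ge\frac12\|x-x_v\|^2-\eta$. Thus $x_v$ is the unique global minimizer.

Choose $v$ uniformly from $\mathcal S$, and fix the algorithm's random seed. When run on $f_\emptyset$, its queries and output meet at most $N+1$ cylinders. If they miss the cylinder of $v$, the run on $f_{\{v\}}$ is identical and fails. The average success probability is therefore at most $(N+1)/|\mathcal S|$, and some $v$ does no better than the average. □

When $R/\lambda\ge d$, the exponent $\nu$ has order $d\log^3(R/\lambda)$. In any dimension, uniform sampling on $V(0,2R)$ hits each target ball with probability $(\lambda/2R)^q$. The better of these two samplers thus attains the order of the exponent in Proposition 5. In this range, the worst-case exponent stops growing with the dimension once $q$ reaches order $d\log^2(R/\lambda)$.

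The functions just constructed have large flat regions. Pasupathy (2019) excludes these through a slope condition. Under a global version of that condition, we can discard unsuccessful draws and center later draws on the successful ones.

**Proposition 6** Let $A_1$ hold, and assume the following.

- $A_3$. The map $g$ is $L$-Lipschitz. Its zero set $\pi^*$ is nonempty, lies in $V(0,R)$, and has at most $k$ points. Moreover, $\|g(x)\|\ge t\operatorname{dist}(x,\pi^*)$ for all $x\in\mathbb R^q$.

Let $\kappa=L/t$, $0<\varepsilon\le R/2$, $0<\delta<1$ and $j^*=\lceil\log_2(R/\varepsilon)\rceil$. Given $R,L,t,d,k$, an adaptive procedure using at most

$$(2\kappa)^{C(d\kappa^2+d\log^2(2d)+\log k)}\;j^*\log(2j^*/\delta)$$

draws, each costing $O(q+\log(2\kappa))$ evaluations, returns a set $S$ with $|S|\le|\pi^*|$. With probability at least $1-\delta$, it satisfies $\mathbb H(S,\pi^*)\le\varepsilon$.

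*Proof.* Note that $\kappa\ge1$. Put $n=\lceil C(d\kappa^2+d\log^2(2d)+\log k)\rceil$ with $C$ large. Let $u$ be within $R_j$ of a zero $x^*$, and put $s=R_j/(8\kappa)$. Run ARS on $g(u+\cdot)$ with $(R_j,s)$ in place of $(R,\lambda)$, and add $u$ to its output. Proposition 3 applies because $n\ge10^6d\log^2(16d\kappa)$.

We claim that $J$ is adequate on $\mathcal F$. Otherwise, condition on $J$ and choose an orthogonal projection $P$ of rank $n$ with $\|Jv\|\le t\|v\|/4$ on its range. For independent standard normal vectors $W,W'$, define

$$H=sPW',\qquad M=R_jI+\Big(\sqrt{R_j^2+s^2}-R_j\Big)P,\qquad Z=M^{-1}(H+R_jW).$$

Since $H+R_jW$ has covariance $M^2$, the vector $Z$ is standard normal. On $\mathcal F$, Proposition 1 gives $|g(x^*+R_jZ)-R_jJZ|_2\le177\bar\omega R_j$. Also, $|MZ-R_jZ|_2\le s^2\sqrt n/(2R_j)$. By the Lipschitz condition,

$$|g(x^*+H+R_jW)-R_jJZ|_2\le177\bar\omega R_j+\tfrac1{16}ts\sqrt n.$$

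Take conditional expectations given $H$. The first term becomes $g_{R_j}(x^*+H)$, which is within $\bar\omega R_j$ of $g(x^*+H)$. The second becomes $R_jJH/\sqrt{R_j^2+s^2}$, of norm at most $t\|H\|/4$. Since $n\ge Cd\kappa^2$,

$$|g(x^*+H)|_2\le178\bar\omega R_j+\big(\tfrac1{16}+\tfrac14\big)ts\sqrt n\le\tfrac38ts\sqrt n.$$

By $A_3$ and Markov's inequality, $x^*+H$ lies within $s\sqrt n/2$ of $\pi^*$ with probability at least $7/16$. On the other hand, every fixed vector $v$ satisfies

$$\Pr\{\|H-v\|\le s\sqrt n/2\}\le e^{3n/8}\,\mathrm E\,e^{-3\|H-v\|^2/(2s^2)}\le e^{3n/8}2^{-n}\le e^{-0.3n}.$$

Hence $7/16\le ke^{-0.3n}$, contrary to the choice of $n$. The claim follows. Each draw therefore lands within $s$ of $x^*$ with probability at least $\rho=\frac12\exp(-65n\lceil\log_2(8\kappa)\rceil)$.

Start with $S_0=\{0\}$. At stage $j$, make $\lceil\rho^{-1}\log(kj^*/\delta)\rceil$ such draws from each $u\in S_j$. Keep those with $\|g\|\le tR_j/8$. Let $S_{j+1}$ be a maximal subset of the kept points with pairwise distances greater than $R_j/4$.

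Every kept point is within $R_j/8$ of a zero, so $|S_{j+1}|\le|\pi^*|$. Suppose $\mathbb H(S_j,\pi^*)\le R_j$, as holds for $j=0$. Except with probability $\delta/j^*$, every zero then receives a draw within $s$. That draw is kept, because $Ls=tR_j/8$. Consequently, $\mathbb H(S_{j+1},\pi^*)\le3R_j/8\le R_{j+1}$.

Return $S=S_{j^*}$. A union bound over the stages gives the probability estimate. Counting the draws, and using $k\le e^n$, gives the stated cost. □

No separation between zeros is assumed here. If each attraction region contains the $\varepsilon$-ball around its zero, a successful output $S$ has exactly one point in each region. The uniform distribution on $S$ then gives the equal attainment probabilities that Pasupathy (2019) recommended.

We finally return to sampling error. The next result accounts for both the restarts and the finite number of root-finding steps.

**Proposition 7** Let $g=\mathrm EY$, and assume the following.

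- $A_4$. Almost surely, $Y$ is $C^1$ on $\mathbb R^q$, with $\|\nabla Y\|\le L$ and $\omega(Y)\le t\sqrt d$. On $V(0,R)$, almost surely $\|Y\|\le B$ and $\nabla Y$ is $L'$-Lipschitz in operator norm, where $16L'\lambda\le t$.
- $A_5$. The zeros of $g$ in $V(0,R)$ form a nonempty set $\pi^*=\{x_1^*,\dots,x_k^*\}$, with $\|\nabla g(x_i^*)^{-1}\|\le1/t$ and $V(x_i^*,2\lambda)\subseteq V(0,R)$. For some $0<\gamma\le t\lambda$, we have $\|g\|\ge\gamma$ on $V(0,R)\setminus\bigcup_iV(x_i^*,\lambda)$.

Let $G_m$ and $G_m'$ be independent averages of $m$ independent copies of $Y$. Draw

$$r=\lceil e^{C_2\nu}\log(2m)\rceil$$

initial points by applying ARS to $G_m$ as in Proposition 4, with $(3t/4,2d)$ in place of $(t,d)$. From each, take $N=\lceil\log_2\log_2(12mL\lambda/\gamma)\rceil$ Newton steps on $G_m$, abandoning the run if a Jacobian is singular. Let $\widehat\Pi$ consist of the end points $X\in V(0,R)$ satisfying

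$$\|G_m(X)\|\le\gamma/(12m),\qquad\|G_m'(X)\|\le\gamma/2.$$

If there are none, set $\widehat\Pi=\{0\}$. For suitable absolute constants $C_2,C_3$, whenever

$$m\ge C_3\left(\frac{B^2}{\gamma^2}+\frac{L^2}{t^2}\right)\big(\nu+\log(2qm)\big),\tag{7}$$

we have

$$\mathrm E[\mathbb H(\widehat\Pi,\pi^*)]\le\frac{3B}t\sqrt{\frac{\log(3k)}m}+\frac{5R}m.$$

Moreover, $k\le e^{C\nu}$.

*Proof.* By Proposition 2(i), both $g$ and $G_m$ satisfy $A_1$ with parameters $(3t/4,2d)$. Let $Q_i=\nabla g(x_i^*)$. On $V(x_i^*,2\lambda)$ we have $\|\nabla g-Q_i\|\le t/8$. Each $x_i^*$ is therefore regular with expansion factor $3t/4$, and Proposition 4 gives $k\le e^{C\nu}$.

Let $\mathcal E_1$ be the event that $\|G_m(x_i^*)\|\le\gamma/12$ and $\|\nabla G_m(x_i^*)-Q_i\|\le t/8$ for every $i$. On $\mathcal E_1$, we have $\|\nabla G_m-Q_i\|\le t/4$ throughout $V(x_i^*,2\lambda)$. Hence, on that ball,

$$\|G_m(x)-G_m(y)\|\ge\tfrac34t\|x-y\|.\tag{8}$$

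The map $x\mapsto x-Q_i^{-1}G_m(x)$ is a $1/4$-contraction there and moves $x_i^*$ by at most $\lambda/12$. So $G_m$ has a zero $\hat x_i$ within $\lambda/9$ of $x_i^*$. By (8), it is regular with expansion factor $3t/4$.

A Newton step from distance $u\le\lambda$ of $\hat x_i$ ends at distance at most $2L'u^2/(3t)\le u^2/(24\lambda)$. After $N$ steps, the distance is at most $\lambda2^{-2^N}$. The end point $X$ thus lies in $V(x_i^*,2\lambda)$ and has $\|G_m(X)\|\le\gamma/(12m)$. Since $\|\nabla G_m-\nabla g\|\le3t/8$ on that ball, (8) also gives

$$\|g(X)\|\le\tfrac32\|G_m(X)-G_m(x_i^*)\|\le\gamma/4.$$

Let $\mathcal E_2$ be the event that $\|G_m'(X)-g(X)\|\le\gamma/4$ at every end point in $V(0,R)$. Let $\mathcal E_3$ be the event that $\mathcal E_1$ holds and every ball $V(\hat x_i,\lambda)$ receives an initial point.

On $\mathcal E_2\cap\mathcal E_3$, each $V(x_i^*,2\lambda)$ contains a point of $\widehat\Pi$. Conversely, each point of $\widehat\Pi$ has $\|g\|\le3\gamma/4$, so it lies in some $V(x_i^*,\lambda)$. By (8),

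$$\mathbb H(\widehat\Pi,\pi^*)\le\frac4{3t}\left(\max_i\|G_m(x_i^*)\|+\frac\gamma{12m}\right).\tag{9}$$

The end points are independent of $G_m'$. By (F3) and Proposition 4, the probability that $\mathcal E_2\cap\mathcal E_3$ fails is at most

$$2(k+r)e^{-cm\gamma^2/B^2}+2kq\,e^{-cmt^2/L^2}+k\exp(-re^{-C\nu}).$$

Choose $C_2$ so that the last term is at most $1/m$. Then choose $C_3$ so that (7) makes the other terms sum to at most $1/m$. The Hausdorff distance never exceeds $2R$, so failure contributes at most $4R/m$ to its expectation.

Finally, integrating the vector bound in (F3) gives $\mathrm E\exp(m\|G_m(x_i^*)\|^2/(4B^2))\le3$. Jensen's inequality then yields

$$\mathrm E\max_i\|G_m(x_i^*)\|\le2B\sqrt{\log(3k)/m}.$$

Substitution into (9) completes the proof. □

Thus the logarithmic relationship between $r$ and $m$ holds with a multiplier that depends only on $d$ and $R/\lambda$. For fixed values of the constants in $A_4$ and $A_5$, the dimension enters only through the polynomial cost of a restart and the logarithm in (7). In global stochastic optimization, $Y$ is the gradient of a sample objective. By Proposition 2(iii), the bias requirement holds if that objective is $C^2$ and its Laplacian has oscillation at most $2t\sqrt d$.

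## 4 SUMMARY AND CONCLUDING REMARKS

For Lipschitz systems on $\mathbb R^q$, a bound $t\sqrt d$ on the smoothing bias limits both the number of regular zeros in a ball and the number of restarts needed to approach them. For $q\ge2$ and $R/\lambda\ge\max(d,C)$, the logarithms of both quantities have worst-case order $\min\{q,d\log^2(R/\lambda)\}\log(R/\lambda)$. The same law holds for gradients of functions with bounded Hessian whose Laplacian varies by at most $2t\sqrt d$.

We note three limitations.

(i) The absolute constants are far too large for direct use. We have not determined the exact exponent when $R/\lambda<d$. The examples in Proposition 5 also have degenerate zeros, so they do not establish optimality under the additional assumptions of Propositions 6 and 7.

(ii) Condition $A_1$ is global, and ARS evaluates $g$ at distance about $R\sqrt q$ from the origin. Simulations that can be run only on a bounded domain are not covered. Su et al. (2026) show, in a related setting, that confining queries to a ball can restore exponential dependence on the dimension.

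(iii) A system with substantial separate nonlinearity in every coordinate has $d$ of order $q$, and our bounds give no improvement for it. Combining the present approach with sparse coupling between coordinates remains open.
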